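# A Short Proof of Strong Divergence for Sampling Approximations of the Hilbert Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche and Mönich showed that equidistant sampling series for the Hilbert transform can diverge strongly, i.e., along every subsequence, on the Paley–Wiener space $\mathcal{PW}_\pi^1$. For every positive sequence $\epsilon_N\to0$, a single function makes the peak value grow faster than $\epsilon_N\log N$ for each oversampling factor and each admissible reconstruction kernel. We give a short, self-contained proof. One convolution with the Fejér kernel eliminates the reconstruction kernel and leaves a sum of positive terms, so there is no remainder to estimate. The resulting bound is explicit and holds even if the admissible kernel changes with $N$. The theorems for the conjugated Shannon sampling series, with and without oversampling, are special cases.

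**Index Terms.** Strong divergence, Hilbert transform, Paley–Wiener space, oversampling, Fejér kernel.

## I. Introduction

A digital implementation of an analog system has to compute the output from finitely many samples of the input. The basic example is the finite Shannon sampling series

$$
(S_Nf)(t)=\sum_{k=-N}^{N}f(k)\,\frac{\sin(\pi(t-k))}{\pi(t-k)} .
$$

If $f$ is bandlimited to $\pi$ and has finite energy, then $S_Nf$ converges uniformly to $f$, and its Hilbert transform converges uniformly to that of $f$.

Both statements fail in the larger space $\mathcal{PW}_\pi^1$. Boche and Farrell [2] found a function in this space for which the peak value of $S_Nf$ tends to infinity along the full sequence of natural numbers. Boche and Mönich [1] determined how fast this can happen and proved the same for the Hilbert transform. Their main result, [1, Theorem 4], shows that for the Hilbert transform neither oversampling nor a better reconstruction kernel removes the divergence.

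The purpose of this paper is to prove that result more simply. All admissible kernels have the same Fourier transform near the origin, so they become identical after a suitable low-pass filter. If this filter is the Fejér kernel, then filtering is an averaging operation and cannot increase the maximum. It therefore suffices to bound one explicit sum from below.

Section II fixes the notation, and Section III states the problem and reviews earlier work. The proof is in Section IV. In Section V we deduce the other three theorems of [1] on the speed of divergence, and Section VI discusses what else the argument gives.

## II. Notation

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$ for the Fourier transform, extended to distributions as usual, and $*$ for convolution. Further, $\operatorname{sinc}(t)=\sin(\pi t)/(\pi t)$.

For $\sigma>0$, the Banach space $\mathcal{PW}_\sigma^1$ consists of the functions

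$$
f(t)=\frac1{2\pi}\int_{-\sigma}^{\sigma}\hat f(\omega)e^{i\omega t}\,d\omega
\quad\text{with}\quad
\|f\|_{\mathcal{PW}_\sigma^1}=\frac1{2\pi}\int_{-\sigma}^{\sigma}|\hat f(\omega)|\,d\omega<\infty .
$$

These functions are continuous, vanish at infinity, and satisfy $\|f\|_\infty\le\|f\|_{\mathcal{PW}_\sigma^1}$. If $\hat f\ge0$, the norm equals $f(0)$.

The Bernstein space $\mathcal B_\sigma^1$ consists of the entire functions of exponential type at most $\sigma$ that are integrable on $\mathbb R$. Their Fourier transforms are continuous and, by the Paley–Wiener theorem, vanish outside $[-\sigma,\sigma]$. Hence $\mathcal B_\sigma^1\subset\mathcal{PW}_\sigma^1$.

The Hilbert transform of $f\in\mathcal{PW}_\sigma^1$ is

$$
(Hf)(t)=\frac1{2\pi}\int_{-\sigma}^{\sigma}-i\operatorname{sgn}(\omega)\,\hat f(\omega)e^{i\omega t}\,d\omega . \tag{1}
$$

This agrees with the principal value definition in [1], because $\int_{\delta\le|\tau|\le1/\delta}e^{-i\omega\tau}(\pi\tau)^{-1}d\tau$ converges boundedly to $-i\operatorname{sgn}(\omega)$ as $\delta\to0$.

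The Fejér kernel and its conjugate are

$$
\begin{aligned}
K(t)&=\frac1\pi\int_0^1(1-\omega)\cos(\omega t)\,d\omega=\frac{1-\cos t}{\pi t^2},\\
\tilde K(t)&=\frac1\pi\int_0^1(1-\omega)\sin(\omega t)\,d\omega=\frac{t-\sin t}{\pi t^2}.
\end{aligned}
$$

The function $K$ is nonnegative and integrable, with $\hat K(\omega)=\max(1-|\omega|,0)$. In particular, $\int K=1$. The function $\tilde K$ is odd, and

$$
\tilde K(t)\ \ge\ \frac{t-1}{\pi t^2}\ \ge\ \frac1{\pi(t+2)},\qquad t\ge2 . \tag{2}
$$

## III. Problem Formulation and Discussion

### A. System Approximation

If a function in $\mathcal{PW}_\pi^1$ is sampled at the points $k/a$ with $a>1$, there are many kernels from which it can be reconstructed. The following class is used in [1].

**Definition 1.** For $a>1$, a kernel $\phi$ belongs to $\mathcal M(a)$ if $\phi\in\mathcal B_{a\pi}^1$ and $\hat\phi=1/a$ on $[-\pi,\pi]$.

Each kernel gives an approximation of $Hf$, namely

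$$
(H_{N,\phi}^af)(t)=\sum_{k=-N}^{N}f\Big(\frac ka\Big)\,(H\phi)\Big(t-\frac ka\Big).
$$

This function is real if $f$ and $\phi$ are real. We also allow complex $\phi$, in which case all maxima and minima refer to the real part.

The result that we want to prove is the following.

**Theorem A** (Boche and Mönich [1, Theorem 4]). *Given positive numbers $\epsilon_N\to0$, there is one function $f_1\in\mathcal{PW}_\pi^1$ such that, for every $a>1$ and every $\phi\in\mathcal M(a)$,*

$$
\lim_{N\to\infty}\frac{\max_{t\in\mathbb R}(H_{N,\phi}^af_1)(t)}{\epsilon_N\log N}=\infty,
\qquad
\lim_{N\to\infty}\frac{\min_{t\in\mathbb R}(H_{N,\phi}^af_1)(t)}{\epsilon_N\log N}=-\infty . \tag{3}
$$

The choice $\epsilon_N=1/\log(N+1)$ shows that the peak value can tend to infinity. This is called *strong divergence*. Unlike weak divergence, where only the limit superior is infinite, it cannot be avoided by adapting a subsequence of the $N$ to the signal.

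### B. Earlier Work

Weak divergence for the Hilbert transform, for all oversampling factors and kernels, goes back to [3]. Strong divergence of the Shannon series was established in [2]. The later papers [4], [5] study the size and the linear structure of the set of functions with strong divergence. The only proof of Theorem A known to us is the original one.

That proof splits $H\phi$ into three parts: a multiple of $1/t$, an explicit remainder $r$, and a remainder $s$ that depends on $\phi$. The splitting uses two auxiliary filters, and the Hilbert transform of one of them has to be integrable. The sampling sum of $s$ is bounded by Nikol'skiĭ's inequality, and that of $r$ by a lemma imported from earlier work. The conjugated Shannon series is not covered, since $\operatorname{sinc}$ is not integrable. It receives two further proofs in [1], one at the Nyquist rate and one with oversampling.

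We replace the splitting and both remainder estimates by the identity (5) below, which also applies to $\operatorname{sinc}$. This step is our contribution.

The other ingredients are known. Producing a harmonic sum by evaluating just beyond the last sample is taken from [1], [2]. The function in Lemma 2 is the telescoping sum of dilated Fejér kernels from [1], with its two auxiliary index sequences removed. Comparing a function with its Fejér means in order to exploit positive coefficients is a classical device for Fourier series; see Paley [6] and, for the kernels, [7, Ch. III]. In the periodic setting, sampled conjugate Fejér means are studied as an approximation process in [8].

## IV. Oversampling with Kernels

Our argument uses only the low frequencies of $\phi$, so it works for a larger class of kernels.

**Definition 2.** For $a\ge1$, a kernel $\phi$ belongs to $\mathcal M_0(a)$ if $\phi\in\mathcal{PW}_{a\pi}^1$ and $\hat\phi=1/a$ almost everywhere on $[-1,1]$.

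We have $\mathcal M(a)\subset\mathcal M_0(a)$ for $a>1$, and $\operatorname{sinc}\in\mathcal M_0(1)$.

**Theorem 1.** *Given positive numbers $\epsilon_N\to0$ and $\sigma\in(0,\pi]$, there is a real function $f_1\in\mathcal{PW}_\sigma^1$ such that*

$$
\begin{aligned}
\max_{t\in\mathbb R}(H_{N,\phi}^af_1)(t)&\ \ge\ \frac{\sqrt{\epsilon_N}}{\pi}\log\Big(1+\frac N{2a}\Big),\\
\min_{t\in\mathbb R}(H_{N,\phi}^af_1)(t)&\ \le\ -\frac{\sqrt{\epsilon_N}}{\pi}\log\Big(1+\frac N{2a}\Big)
\end{aligned} \tag{4}
$$

*for all $N\in\mathbb N$, $a\ge1$, and $\phi\in\mathcal M_0(a)$. For each fixed $a\ge1$, the limits (3) hold for every $\phi\in\mathcal M_0(a)$, and also if $\phi=\phi_N\in\mathcal M_0(a)$ depends on $N$.*

Theorem A is contained in the case $\sigma=\pi$. The proof rests on two lemmas. The first says that positive samples force a logarithmic peak, whatever the kernel is.

**Lemma 1.** *Let $a\ge1$, $\phi\in\mathcal M_0(a)$, and $N\in\mathbb N$. If $f(k/a)\ge m>0$ for all integers $|k|\le N$, then*

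$$
\max_{t\in\mathbb R}(H_{N,\phi}^af)(t)\ge\frac m\pi\log\Big(1+\frac N{2a}\Big),
\qquad
\min_{t\in\mathbb R}(H_{N,\phi}^af)(t)\le-\frac m\pi\log\Big(1+\frac N{2a}\Big).
$$

*Proof.* Both $K$ and $\hat\phi$ are integrable, and $\hat\phi=1/a$ on the support of $\hat K$. Thus (1) and Fubini's theorem give

$$
(K*H\phi)(t)=\frac1{2\pi}\int_{-1}^{1}-i\operatorname{sgn}(\omega)\,\frac{1-|\omega|}{a}\,e^{i\omega t}\,d\omega=\frac1a\tilde K(t). \tag{5}
$$

Let $g=\operatorname{Re}H_{N,\phi}^af$. Since $K$, $\tilde K$, and the samples are real, it follows that

$$
(K*g)(t)=\frac1a\sum_{k=-N}^{N}f\Big(\frac ka\Big)\tilde K\Big(t-\frac ka\Big).
$$

Every value of $K*g$ lies between $\inf g$ and $\sup g$, because $K\ge0$ and $\int K=1$. We evaluate at $t_N=2+N/a$, put $l=N-k$, and use (2):

$$
\sup g\ \ge\ \frac ma\sum_{l=0}^{2N}\tilde K\Big(2+\frac la\Big)
\ \ge\ \frac m\pi\sum_{l=0}^{2N}\frac1{l+4a}
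\ \ge\ \frac m\pi\int_0^{2N}\frac{dx}{x+4a}
=\frac m\pi\log\Big(1+\frac N{2a}\Big).
$$

As $\tilde K$ is odd, evaluation at $-t_N$ with $l=N+k$ gives the same lower bound for $-\inf g$. Both extrema are nonzero, so they are attained, because $g$ is continuous and vanishes at infinity. ∎

The second lemma provides positive functions that decay as slowly as we wish.

**Lemma 2.** *Given positive numbers $\eta_N\to0$ and $\sigma\in(0,\pi]$, there is a real, even $f\in\mathcal{PW}_\sigma^1$ with $f(t)\ge\eta_N$ for all $N\in\mathbb N$ and $|t|\le N$.*

*Proof.* Replacing $\eta_N$ by $\max_{n\ge N}\eta_n$, we may assume that the sequence is nonincreasing. Let $c=\min_{|t|\le\pi}K(t)>0$ and

$$
f(t)=\frac1c\sum_{n=1}^{\infty}(\eta_n-\eta_{n+1})\,K\Big(\frac{\sigma t}{n}\Big).
$$

Each function $K(\sigma\,\cdot/n)$ has a nonnegative Fourier transform supported in $[-\sigma,\sigma]$, so its norm is $K(0)$. Hence the series converges in $\mathcal{PW}_\sigma^1$, and uniformly. All terms are nonnegative, and $K(\sigma t/n)\ge c$ if $|t|\le N\le n$. Therefore $f(t)\ge\sum_{n\ge N}(\eta_n-\eta_{n+1})=\eta_N$ for $|t|\le N$. ∎

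*Proof of Theorem 1.* Let $f_1$ be the function of Lemma 2 for $\eta_N=\sqrt{\epsilon_N}$. It depends neither on $a$ nor on $\phi$. For $a\ge1$ and $|k|\le N$ we have $|k/a|\le N$, so Lemma 1 with $m=\sqrt{\epsilon_N}$ gives (4). Dividing by $\epsilon_N\log N$ gives (3), uniformly in $\phi$, since $\log(1+N/(2a))/\log N\to1$ and $1/\sqrt{\epsilon_N}\to\infty$. ∎

## V. Behavior of the Shannon Series and Its Conjugate

We now turn to the classical kernel. By (1), the conjugated Shannon series is

$$
(HS_Nf)(t)=\sum_{k=-N}^{N}f(k)\,\frac{1-\cos(\pi(t-k))}{\pi(t-k)} .
$$

**Corollary 1** ([1, Theorems 1 and 2]). *Given positive numbers $\epsilon_N\to0$ and $\sigma\in(0,\pi]$, there is a real $f_1\in\mathcal{PW}_\sigma^1$ with*

$$
\lim_{N\to\infty}\frac{\max_{t}(HS_Nf_1)(t)}{\epsilon_N\log N}=\infty,
\qquad
\lim_{N\to\infty}\frac{\min_{t}(HS_Nf_1)(t)}{\epsilon_N\log N}=-\infty .
$$

Here $\sigma=\pi$ corresponds to sampling at the Nyquist rate, and $\sigma<\pi$ to oversampling.

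*Proof.* Take $a=1$ and $\phi=\operatorname{sinc}$ in Theorem 1. ∎

For the Shannon series itself, only Lemma 2 is needed. The argument moves the spectrum to the band edge, as in [1], [2], and we include it for completeness.

**Corollary 2** ([1, Theorem 3]). *Given positive numbers $\epsilon_N\to0$, there is a real $f_2\in\mathcal{PW}_\pi^1$ with*

$$
\lim_{N\to\infty}\frac{\max_{t}(S_Nf_2)(t)}{\epsilon_N\log N}=\infty,
\qquad
\lim_{N\to\infty}\frac{\min_{t}(S_Nf_2)(t)}{\epsilon_N\log N}=-\infty .
$$

*Proof.* Let $f_1$ be the function of Lemma 2 for $\eta_N=\sqrt{\epsilon_N}$ and $\sigma=\pi$. Its Fourier transform is real and even. Define $f_2\in\mathcal{PW}_\pi^1$ by $\hat f_2(\omega)=\hat f_1(\pi-|\omega|)$ for $|\omega|\le\pi$. Then $f_2$ is real, and for integers $k$,

$$
f_2(k)=\frac1\pi\int_0^\pi\hat f_1(\omega)\cos\big((\pi-\omega)k\big)\,d\omega=(-1)^kf_1(k).
$$

Consequently,

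$$
(S_Nf_2)(t)=\frac{\sin(\pi t)}{\pi}\sum_{k=-N}^{N}\frac{f_1(k)}{t-k},\qquad t>N .
$$

The factor $\sin(\pi t)$ equals $1$ at one of the points $N+\frac12$ and $N+\frac32$, and $-1$ at the other. At both points the sum is at least $\sqrt{\epsilon_N}\sum_{l=0}^{2N}(l+2)^{-1}\ge\sqrt{\epsilon_N}\log N$. Both limits follow. ∎

## VI. Discussion

### A. Adaptive Choice of the Kernel and the Sampling Rate

The lower bound in the original proof of Theorem A subtracts a multiple of $\|s\|_1$, where $s$ is the remainder described in Section III-B. This norm is unbounded on $\mathcal M(a)$. Indeed, if $\hat\psi\neq0$ is smooth and supported in $\pi<|\omega|<a\pi$, then $\phi+\lambda\psi$ stays in $\mathcal M(a)$ for every $\lambda$, while $s$ changes by $\lambda H\psi$. That estimate therefore does not cover arbitrary changes of the kernel from one $N$ to the next.

The bound (4) has no such term. In fact, the sampling rate may be adapted as well, provided that the sampled interval $[-N/a,N/a]$ grows without bound.

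**Corollary 3.** *For every $\sigma\in(0,\pi]$ there is an $f\in\mathcal{PW}_\sigma^1$ such that*

$$
\lim_{j\to\infty}\big\|Hf-H_{N_j,\phi_j}^{a_j}f\big\|_\infty=\infty
$$

*for all sequences $N_j\in\mathbb N$, $a_j\ge1$, and $\phi_j\in\mathcal M_0(a_j)$ with $N_j/a_j\to\infty$.*

*Proof.* Take $f$ from Lemma 2 with $\eta_n=(\log(n+1))^{-1/2}$, and put $T_j=N_j/a_j$. The choice $n=\lceil T_j\rceil$ shows that $f\ge(\log(T_j+2))^{-1/2}$ on $[-T_j,T_j]$. Lemma 1 gives

$$
\big\|H_{N_j,\phi_j}^{a_j}f\big\|_\infty\ \ge\ \frac{\log(1+T_j/2)}{\pi\sqrt{\log(T_j+2)}}\ \longrightarrow\ \infty ,
$$

whereas $Hf$ is bounded. ∎

### B. Final Remarks

**Remark 1.** The constant $1/\pi$ in Lemma 1 cannot be increased. Take $a=1$, $\phi=\operatorname{sinc}$, and $f(k)=1$ for $|k|\le N$. In $(HS_Nf)(t)$, the terms with $k\ge t$ are nonpositive. The other terms, if there are any, add up to

$$
\sum_{l=0}^{L}\frac{1-(-1)^l\cos(\pi x)}{\pi(x+l)}
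$$

for some $x>0$ and $L\le2N$. The term $l=0$ is at most $1$. Among the remaining terms, the alternating part contributes at most $1/\pi$ and the harmonic part at most $(1+\log(2N))/\pi$. Hence $\max_t(HS_Nf)(t)\le\pi^{-1}\log(2N)+2$.

**Remark 2.** Theorem 1 and Corollaries 1 and 2 contain Theorems 1–4 of [1] in full. We have not treated the results of [1] on pointwise convergence, on the threshold operator, or on residual sets.

## References

[1] H. Boche and U. J. Mönich, "Strong divergence for system approximations," *Problems of Information Transmission*, vol. 51, no. 3, 2015. Theorem numbers refer to arXiv:1505.03057.

[2] H. Boche and B. Farrell, "Strong divergence of reconstruction procedures for the Paley–Wiener space $\mathcal{PW}^1_\pi$ and the Hardy space $\mathcal H^1$," *Journal of Approximation Theory*, 2014. arXiv:1404.4400.

[3] H. Boche and U. J. Mönich, "Sampling-type representations of signals and systems," *Sampling Theory in Signal and Image Processing*, vol. 9, 2010.

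[4] H. Boche, U. J. Mönich, and E. Tampubolon, "Strong divergence of approximation processes in Banach spaces," *Sampling Theory in Signal and Image Processing*, 2016.

[5] H. Boche, U. J. Mönich, and E. Tampubolon, "Spaceability and strong divergence of the Shannon sampling series and applications," *Journal of Approximation Theory*, vol. 222, pp. 157–174, 2017.

[6] R. E. A. C. Paley, "On Fourier series with positive coefficients," *Journal of the London Mathematical Society*, vol. 7, pp. 205–208, 1932.

[7] A. Zygmund, *Trigonometric Series*, vol. I, 2nd ed. Cambridge University Press, 1959.

[8] H. Boche and V. Pohl, "On the strong divergence of Hilbert transform approximations and a problem of Ul'yanov," *Journal of Approximation Theory*, 2016.
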